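# Optimal Accuracy of Ideal Points Recovered from Voting Records with Application to the Selection of Acts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roll-call data are routinely turned into a low-dimensional map of a parliament. We determine how accurate such a map can be when $n$ deputies vote without error on $p$ acts in the spatial model of dimension $d\ge2$, and the distributions of deputies and acts are unknown. Up to a projective transformation and a factor $n^{o(1)}$, the minimax error is

$$\rho=\frac1p+\Big(\frac1{p\,n^d}\Big)^{1/(d+1)}+\frac1{n^d}.$$

Every map that reproduces the votes has this accuracy for all deputies simultaneously, and so does the output of a polynomial-time algorithm. We also show that $n^{1+o(1)}$ acts selected from the data retain the full accuracy, and that for $p\ge n$ this number is essentially optimal. As a consequence, the order type of $n$ random points determines them to within $n^{-d+o(1)}$.

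**Keywords**

Ideal points, roll-call data, minimax rate, variable selection, order types

**JEL code**

C14, C38, D72

## INTRODUCTION

Masák (2017) used sparse principal components to draw a map of the Czech Chamber of Deputies from its voting records. He asked whether a sum-of-squares criterion suits votes, how many acts are needed to describe the hidden factors, and which acts are the important ones. Behind these questions lies a more basic one: how precisely do the votes determine the positions of the deputies?

We answer this question in the errorless spatial model, in which an act is a hyperplane separating its supporters from its opponents. The answer has three regimes. The error falls like $1/p$ until there are as many acts as deputies. It then falls like $p^{-1/(d+1)}$, and it stops at $n^{-d}$ when $p=n^{d^2}$. The final accuracy is far finer than the spacing $n^{-1/d}$ between neighbouring deputies.

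Section 1.2 describes the model, and Section 1.3 states the matching upper and lower bounds. Section 1.4 gives the algorithm and the rule for selecting acts, and Section 1.5 discusses earlier work. Section 2 applies the results to order types and to the dimensions of the Czech data. All theorems are proved in the Appendix.

## 1 METHODS

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball in $\mathbb R^d$. For $x\in\mathbb R^d$ let $\hat x=(1,x)$. An affine function $a(x)=\nu^\top x-t$, with *normal* $\nu$ and *offset* $t$, is identified with the vector $(-t,\nu)$. Its zero set is $H_a$. Let $\mathcal A=\{a:|\nu|=1,\ |t|\le1\}$. Densities on $B$ and $\mathcal A$ are taken with respect to the uniform probability measures.

An invertible matrix $G$ of order $d+1$ defines the projective map $T_G$ by $\widehat{T_Gx}\propto G\hat x$. It transforms affine functions by $a\mapsto G^{-\top}a$. A *$c$-frame* consists of $d+2$ points of $2B$, any $d+1$ of which satisfy $|\det(\hat y_0,\dots,\hat y_d)|\ge c$.

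The letters $C$ and $c$ denote positive constants independent of $n$ and $p$.

### 1.2 Spatial voting

Fix $d\ge2$, $\Lambda>1$ and $\alpha\in(0,1]$, and let $p\ge n^\alpha$. The *ideal points* $x_1,\dots,x_n$ are i.i.d. with a density $f$ on $B$. Given $x=(x_i)$, the *acts* $a_1,\dots,a_p$ are i.i.d. with a density $g(\cdot\mid x)$ on $\mathcal A$. Thus the agenda may depend on the chamber. Both densities are unknown, and we assume only that their values lie in $[1/\Lambda,\Lambda]$. We observe

$$Y_{ij}=\operatorname{sign}a_j(x_i).\tag{1}$$

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $p$, $f$ and $g$.

Points $z_1,\dots,z_n\in\mathbb R^d$ form a *realization* of $Y$ if there are affine functions $b_j$ with $Y_{ij}b_j(z_i)>0$ for all $i,j$. A projective map that is finite on $B$ changes no vote. We therefore use the loss

$$\ell(z,x)=\inf_G\ \max_{i\le n}|T_Gz_i-x_i|.$$

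### 1.3 Optimal accuracy

Put

$$\rho=p^{-1}+(pn^d)^{-1/(d+1)}+n^{-d}.\tag{2}$$

The three terms dominate for $p\le n$, for $n\le p\le n^{d^2}$ and for $p\ge n^{d^2}$, respectively.

**Theorem 1.** For every $\gamma>0$, w.h.p. every realization $z$ of $Y$ satisfies $\ell(z,x)\le n^\gamma\rho$.

**Theorem 2.** For all large $n$ and every $p$ there are admissible densities $f$ and $g$ under which every estimator $z=z(Y)$ satisfies

$$\mathbb P\big(\ell(z,x)\ge c\rho/\log n\big)\ge 1/3.$$

**Example 1.** The following informal count explains (2) for $d=2$. Suppose that three deputies lie within $\eta$ of a cutting line, and that the middle one votes against the outer two. The middle deputy cannot move much more than $\eta$ towards their side, because no line would then produce these votes. A given deputy belongs to about $pn^2\eta^3$ such arrangements. They exist only if some line passes nearby ($p\eta\gg1$) and some pair of colleagues is nearly collinear with the deputy ($n^2\eta\gg1$). These three counts give the three terms.

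The example moves only one deputy. The difficulty in Theorem 1 is that all deputies and all acts may move together, while the constraints are sparse, dependent and one-sided. We prove that they form an expanding hypergraph, whose only approximate motions are projective.

### 1.4 Algorithms

Deciding whether a sign matrix has a realization is NP-hard in general, already in the plane (Mnëv, 1988; Shor, 1991). Theorem 1 alone thus does not provide an efficient estimator.

#### 1.4.1 Iterated linear programming

Algorithm 1 finds a rough map from a very small block of $Y$. It then halves the error repeatedly. If a search or a linear program has no solution, the output is arbitrary.

---

**Algorithm 1** Recovery of the ideal points

**Input:** $Y$, $\gamma\in(0,\alpha/3)$, and constants $c_\star,\tau,\varepsilon_0>0$.

**Output:** Points $z_1,\dots,z_n$.

1. Keep the first $\min(p,n^{d^2})$ acts. Set $m=\lceil\sqrt{\log n}\,\rceil$, and fix rational $m^{-3}$-nets of $B$ and $\mathcal A$ of size $m^{O(1)}$.
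2. By exhaustive search, choose $m$ points and $m$ acts from the nets that realize the upper left $m\times m$ block of $Y$. Require them to be $m^{-1/(2d)}$-dense in $B$ and $\mathcal A$. Require also that more than half of the $(d+2)$-subsets of the points be $c_\star$-frames.
3. For each $i$, find the row among the first $m$ that is nearest to row $i$ in Hamming distance. Let $z_i$ be the point chosen for that row.
4. Let $J$ consist of the acts with at least $c_\star n$ votes on each side. For $j\in J$, obtain $\tilde b_j$, with normal $\tilde\nu_j$, in the same way from the columns.
5. Set $\varepsilon=\varepsilon_0$. While $\varepsilon\ge n^{2\gamma}\rho$, find vectors $u_i$ and affine functions $b_j$ such that, for all $i\le n$ and $j\in J$,
$$\|u_i\|_\infty\le\varepsilon,\qquad\|b_j-\tilde b_j\|_\infty\le\tau,\qquad Y_{ij}\big(b_j(z_i)+\tilde\nu_j^\top u_i\big)\ge-d\tau\varepsilon.\tag{3}$$
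Replace $z_i$ by $z_i+u_i$, rounded to multiples of $n^{-d}/(4d)$, and halve $\varepsilon$.

---

**Theorem 3.** There are $c_\star,\tau,\varepsilon_0$, depending only on $d,\Lambda,\alpha,\gamma$, for which Algorithm 1 runs in polynomial time and w.h.p. returns $z$ with $\ell(z,x)\le n^{3\gamma}\rho$.

#### 1.4.2 Selection of acts

Let $\operatorname{gap}_j(z)$ be the distance between the convex hulls of the supporters and the opponents of act $j$ in the map $z$. It is infinite for a unanimous vote. Take $z$ from Algorithm 1. Let $S$ consist of the first $n$ acts, together with those acts kept in Step 1 for which $\operatorname{gap}_j(z)\le3n^{2\gamma}\rho$.

**Theorem 4.** Let $p\ge n$. The following hold w.h.p.

(a) The set $S$ has at most $n^{1+3(d+1)\gamma}$ elements, and every realization of the columns in $S$ has loss at most $n^{2\gamma}\rho$.

(b) For every $\varepsilon\in(0,c]$, every set of at most $c\min(1/\varepsilon,\,n/\log n)$ columns has a realization with loss greater than $\varepsilon$.

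Since $\rho\le3/n$ here, $n^{1+o(1)}$ acts are necessary and sufficient for the full accuracy. By Theorem 2, the same number of acts chosen blindly gives only $n^{-1+o(1)}$.

### 1.5 Connections to previous work

Errorless spatial voting underlies the nonparametric scaling of Poole (2000). Diaconis et al. (2008) analyzed a one-dimensional version, in which the votes reveal only the order of the deputies unless the agenda is known. Clinton et al. (2004) use a parametric noise model. So does one-bit matrix completion (Davenport et al., 2014), whose guarantees require noise with a known distribution.

For the related problem of recovering points from comparisons of distances, uniqueness was studied by Kleindessner and von Luxburg (2014), Arias-Castro (2017), and Coda and Arias-Castro (2026). The rates of Arias-Castro (2017) are governed by the spacing of the points. Ellenberg and Jain (2019) study rates on the line.

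The closest results come from discrete geometry. Goaoc et al. (2018) proved that, under support conditions, the limit of the order types sampled from a planar measure determines the measure up to a projective transformation. That result is qualitative. Devillers et al. (2018) showed that about $4n\log_2n$ coordinate bits determine the order type of $n$ uniform points in a square. Corollary 5 goes in the opposite direction, from the order type to the coordinates.

Our contribution is the rate (2), its efficient attainment and the selection of acts. The preliminary Lemma 6 combines the classical ruler constructions of Möbius and von Staudt with the device of surrounding a constructed point by generic ones (Mnëv, 1988; Goodman et al., 1990). Lemma 7 uses the standard trace method, and Theorem 2 uses Le Cam's two-point method.

## 2 EXAMPLES

### 2.1 Order types

The *order type* of a configuration lists the orientations of all its $(d+1)$-tuples.

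**Corollary 5.** Let $x_1,\dots,x_n$ be as in Section 1.2 and let $\gamma>0$. W.h.p., every configuration $z$ with the same order type satisfies $\ell(z,x)\le n^{-d+\gamma}$. The exponent $d$ is optimal.

*Proof.* Configurations in general position with the same order type have the same linearly separable partitions. Hence $z$ realizes $Y$, and Theorem 1 applies with $p=n^{d^2}$. Conversely, w.h.p. $x_1$ is farther than $n^{-d}/\log n$ from every hyperplane spanned by other points. Moving it by this amount preserves the order type. By (F2) of the Appendix, it produces a loss of the same order. ∎

### 2.2 The Chamber of Deputies

The data of Masák (2017) have $n=200$ and $p=1837$, and his map has $d=2$. The three terms of (2) are about $5\cdot10^{-4}$, $2\cdot10^{-3}$ and $2.5\cdot10^{-5}$. These dimensions fall in the middle regime, where halving the rate takes eight times as many acts. The figures only locate the regime, since our theorems are asymptotic and real votes contain errors.

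## DISCUSSION AND CONCLUSION

We have determined the exponent of the optimal error for every polynomial relation between the numbers of deputies and acts. Selecting acts is useful here even though no sparsity is assumed. It suffices to keep about as many acts as there are deputies, and the informative ones are those whose two camps almost touch in the map.

Several limitations remain. The bounds differ by a factor $n^{o(1)}$, and the constants of Algorithm 1 come from a compactness argument. Theorem 2 lets the agenda depend on the chamber, so it does not exclude faster rates for a known agenda. Finally, we do not treat voting errors or abstentions. It would be interesting to know whether any accuracy finer than $1/n$ survives random errors.

## APPENDIX

A projective map is determined by a frame and its image, and it depends smoothly on them. For fixed $c$, compactness gives two facts.

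**(F1)** If $T_G$ maps a $c$-frame to a $c$-frame, the condition number of $G$ is at most $C$.

**(F2)** If $T_G$ moves the points of a $c$-frame by at most $r$, with $r$ small, it moves every point of $2B$ by at most $Cr$.

For a suitable $c$, the points $x_2,\dots,x_n$ contain a $c$-frame w.h.p.

### A.1 Coarse alignment

**Lemma 6.** Consider a sequence of finite sets $\{x_i\}\subset B$ and $\{a_j\}\subset\mathcal A$ converging to $B$ and $\mathcal A$ in Hausdorff distance. Suppose that $a_j(x_i)b_j(z_i)>0$ for all $i,j$. Then there are invertible matrices $G$ such that $G\hat z_i$ is a positive multiple of $\hat x_i+o(1)$, uniformly in $i$. For every fixed $\theta<1$, also $G^{-\top}b_j$ is a positive multiple of $a_j+o(1)$, uniformly over the acts with $|t_j|\le\theta$.

*Proof.* **Orientations.** Take $d+2$ of the $x_i$ converging to points in general position. Every sign pattern on them is eventually produced by an act, except for the sign pattern of their affine dependency and its negative. A linear dependency among the corresponding $\hat z_i$ forbids every pattern that agrees with it on its support. It therefore has full support and, up to a global sign, the same signs as the dependency among the $\hat x_i$.

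Fix a simplex $Q\subset\operatorname{int}B$ with vertices $q_0,\dots,q_d$ and centroid $q_{d+1}$. Apply the observation to sample points converging to these. It gives a matrix $G$ sending the corresponding $\hat z_i$ to positive multiples of $\hat q_0,\dots,\hat q_{d+1}$. Put $\zeta_i=G\hat z_i/|G\hat z_i|$.

For every $\delta>0$, eventually

$$\operatorname{sign}\det(\zeta_{i_0},\dots,\zeta_{i_d})=\operatorname{sign}\det(\hat x_{i_0},\dots,\hat x_{i_d})\tag{4}$$

whenever the second determinant is at least $\delta$ in absolute value. By compactness, it suffices to check this for convergent tuples. It holds for the tuple chosen at the vertices of $Q$. By Cramer's rule, it survives the exchange of one point if the $d+2$ limit points are in general position. Any affinely independent tuple can be reached by such exchanges through a generic intermediate tuple.

**Ruler constructions.** Call $q\in\operatorname{int}B$ *good* if, for every neighbourhood $U$ of $q$, eventually $\hat q$ is a nonnegative combination of $\{\zeta_i:x_i\in U\}$. Call an affine function $h$ *good* if, for every $\delta>0$, eventually $h^\top\zeta_i$ has the sign of $h(x_i)$ whenever $|h(x_i)|\ge\delta$. The points $q_0,\dots,q_{d+1}$ are good, and two rules hold.

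(i) A function defining the hyperplane through $d$ affinely independent good points is good. This follows from (4) and the multilinearity of the determinant.

(ii) A common zero $q\in\operatorname{int}B$ of $d$ linearly independent good functions $h_1,\dots,h_d$ is good. To see this, choose $2^d$ sample points near $q$ with all sign patterns of $h_1,\dots,h_d$, bounded away from these hyperplanes. The vectors $(h_k^\top\zeta_i)_{k\le d}$ occupy all open orthants, so a convex combination of them vanishes. The same combination of the $\zeta_i$ is a multiple of $\hat q$. Some function defining a facet of $Q$ is positive at $q$. It is good by (i), so the multiple is positive.

Represent the points of $Q$ by nonnegative combinations of $\hat q_0,\dots,\hat q_d$. Call a basis $v_0,\dots,v_d$ of such vectors good if its members and their sum represent good points. The basis $\hat q_0,\dots,\hat q_d$ is good.

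Let $\lambda_0,\dots,\lambda_d$ be the coordinates in a good basis. By (i), all $\lambda_k$ and $\lambda_k-\lambda_l$ are good. By (ii), so is each $v_k+v_l$. Next, $\lambda_1-\lambda_0-\lambda_2$ is good, since it vanishes on $v_0+v_1,v_1+v_2,v_3,\dots,v_d$. Together with $\lambda_0-\lambda_k$ for $k\ge2$, it shows that $(1,2,1,\dots,1)$ is good. Hence $v_0+v_1,v_1,\dots,v_d$ is a good basis.

This change of basis replaces $\lambda_1$ by $\lambda_1-\lambda_0$. By the subtractive Euclidean algorithm, every point of $Q$ with rational barycentric coordinates is therefore good. Good functions are thus dense in the open set $\mathcal H$ of affine functions taking both signs on $Q$.

**Conclusion.** Let $(x_i,\zeta_i)\to(y,\zeta)$ along a subsequence. For $h\in\mathcal H$, the inequality $h(y)>0$ implies $h^\top\zeta\ge0$. If $h\in\mathcal H$ and $h(y)=0$, adding small positive constants to $\pm h$ gives $h^\top\zeta=0$. Such functions span the annihilator of $\hat y$. Hence $\zeta$ is a multiple of $\hat y$, and the multiple is positive.

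Similarly, let $(a,b)$ be a limit of $a_j$ and the normalized $G^{-\top}b_j$, with $|t_j|\le\theta$. Then $a(y)b(y)\ge0$ on $B$, and $a$ vanishes inside $B$. So $b$ is a positive multiple of $a$. ∎

### A.2 Witnesses

Except in the proof of Theorem 2, we assume $p\le n^{d^2}$. Discarding further acts changes $\rho$ by at most a constant factor. Fix $\gamma\in(0,\alpha/3)$ and put $\eta=n^\gamma\rho$, so that $\eta\to0$.

Each density is a mixture giving weight $1/\Lambda$ to the uniform law. We condition on the mixture labels. W.h.p. they provide a set $I$ of $n_0=\lfloor n/(2\Lambda)\rfloor$ uniform points and a set $J_0$ of $p_0=\lfloor p/(2\Lambda)\rfloor$ uniform acts. These are independent of each other and of the remaining points. Let $\Delta=p_0n_0^d\eta^{d+1}$. By (2),

$$\max\Big\{\frac1{n_0},\ \frac1{p_0\eta},\ \frac1{n_0^d\eta},\ \frac1\Delta\Big\}\le Cn^{-\gamma}.\tag{5}$$

Let $\mathcal Z$ be the manifold of tuples $(a,y_0,\dots,y_d)$ such that $a\in\mathcal A$ has $|t|<1/2$, all $y_k$ lie in $H_a$, the points $y_1,\dots,y_d$ lie in $\operatorname{int}B$, and any $d$ of the $y_k$ are affinely independent. Such a tuple determines a unique vector $\omega$ with

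$$\textstyle\sum\omega_k=0,\qquad\sum\omega_ky_k=0,\qquad\sum|\omega_k|=1,\qquad\omega_0>0.$$

Its entries are nonzero and continuous on $\mathcal Z$.

Consider $e=(j;i_0,\dots,i_d)$ with $j\in J_0$ and distinct $i_k$. Let $y_k$ be the orthogonal projection of $x_{i_k}$ on $H_{a_j}$. We call $e$ a *witness* if $(a_j,y)\in\mathcal Z$ and

$$0<\operatorname{sign}(\omega_k)\,a_j(x_{i_k})<\eta\quad\text{for all }k.$$

For a witness, $Y_{i_kj}=\operatorname{sign}\omega_k$ and $|\sum\omega_kx_{i_k}|\le\eta$. For displacements $u=(u_i)$ we set

$$L_e(u)=\textstyle\sum_k\omega_k\nu_j^\top u_{i_k}.$$

A *test function* is a continuous compactly supported function $\psi$ on $\mathcal Z$. It is *interior* if $y_0\in\operatorname{int}B$ on its support. Put $\psi(e)=\psi(a_j,y)$ for a witness and $\psi(e)=0$ otherwise. In sums over $e$, point indices that are not prescribed range over $I$. Define

$$D_k^\psi(i)=\frac1\Delta\sum_{e:\,i_k=i}\psi(e),\qquad M_{kl}^\psi(i,i')=\frac1\Delta\sum_{e:\,i_k=i,\ i_l=i'}\psi(e).$$

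Define also the continuous function

$$\bar D_k^\psi(y_k)=\frac{1}{2\operatorname{vol}(B)^d}\int\!\!\int\psi(a,y)\prod_{l\ne k}dy_l\,d\nu.$$

Here $d\nu$ is the uniform probability on the sphere, $a$ has normal $\nu$ and vanishes at $y_k$, and $dy_l$ is Lebesgue measure on $H_a$. Vector-valued and matrix-valued $\psi$ are treated entrywise.

**Lemma 7.** Fix a test function $\psi$ and let $\gamma'=\gamma/(2d+6)$.

(a) If $k=0$ or $\psi$ is interior, then $\max_{i\le n}|D_k^\psi(i)-\bar D_k^\psi(x_i)|\to0$ in probability.

(b) For $k\ne l$ there are nonrandom, uniformly bounded kernels $K_n$ such that, w.h.p., the $I\times I$ matrix $M_{kl}^\psi-n_0^{-1}[K_n(x_i,x_{i'})]$ has operator norm at most $n^{-\gamma'}$. If $\psi$ is interior, then $K_n$ converges uniformly to a continuous kernel.

*Proof.* **Partial integrals.** If $\psi(e)\ne0$, any $d$ points of $e$ span a simplex of $(d-1)$-volume at least $c$. A uniform act passes within $\eta$ of $s\le d$ such points with probability at most $C\eta^s$. Indeed, its normal must lie within $C\eta$ of a subsphere of codimension $s-1$, and its offset must lie in an interval of length $2\eta$. A uniform point lies within $\eta$ of a given hyperplane with probability at most $C\eta$. Hence, if $s\ge1$ points of $e$ are fixed, the integral of $|\psi(e)|$ over the free variables is at most

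$$C\eta^{d+1-s}\ \text{ if the act is fixed},\qquad C\eta^{\min(s,d)+d+1-s}\ \text{ if it is free}.\tag{6}$$

**Means.** We may assume that the signs of $\omega$ are constant on the support of $\psi$. Given $x_{i_k}$, parametrize the act by $\nu$ and the height $a(x_{i_k})$. Parametrize each other point by its projection and its height. Each of the $d+1$ heights ranges over an interval of length $\eta$. The support conditions keep the integrated points inside $B$ for small $\eta$. By uniform continuity,

$$\mathbb E[D_k^\psi(i)\mid x_i]=\bar D_k^\psi(x_i)+o(1)$$

uniformly.

Define $K_n(x_i,x_{i'})=n_0\,\mathbb E[M_{kl}^\psi(i,i')\mid x_i,x_{i'}]$. It is bounded by (6), and it vanishes unless $|x_i-x_{i'}|\ge c$. In the latter case, parametrize the act by its two heights and by the direction of the component of $\nu$ orthogonal to $x_i-x_{i'}$. The Jacobian is continuous at zero heights. For interior $\psi$, the same calculation then gives a continuous uniform limit.

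**Fluctuations.** Let $E$ be the matrix in (b), and fix an integer $q$. Expand $\Delta^{2q}\,\mathbb E\operatorname{tr}(EE^\top)^q$ over chains $e_1,\dots,e_{2q}$, in which each tuple starts at the point where the previous one ends. Each factor is $\psi(e)$ minus its conditional mean given the two endpoints. The *labels* of a tuple are its act and its point indices. Call a tuple *fresh* if all its labels except the starting point are new.

There are at most $C_q$ patterns of coincidences among the labels. Fix one, take absolute values, and integrate in the reverse order of first appearance. A new act has at most $p_0$ choices, and a new point has at most $n_0$. By (6), a factor $|\psi(e)|$ and its choices of new labels contribute at most a constant times:

- $\Delta$, if $e$ is fresh;
- $\Delta/n_0$, if the act is new and between $2$ and $d$ points are old;
- $p_0\eta^d=\Delta/(n_0^d\eta)$, if the act is new and all points are old;
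- $\max\{1,(n_0\eta)^d\}=\max\{1,\Delta/(p_0\eta)\}$, if the act is old.

The conditional mean is at most $C\eta^{d+1}$ in absolute value. It contributes at most $C\Delta$ for a fresh tuple and $C\Delta/\min(n_0,p_0)$ otherwise. By (5), every non-fresh tuple thus contributes at most $C\Delta n^{-\gamma}$.

A chain has mean zero if some tuple shares none of its non-endpoint labels with another tuple. In every other chain, each fresh tuple has a non-endpoint label that reappears later. The tuple in which it first reappears does not start at that label, so it is not fresh. Since a tuple has $d+2$ labels, at least $2q/(d+3)$ tuples are not fresh. Counting the first starting point as well, we obtain

$$\mathbb E\operatorname{tr}(EE^\top)^q\le C_q\,n^{1-2q\gamma/(d+3)}.$$

Markov's inequality with large $q$ proves (b).

For (a), use $2q$ tuples that all start at $i$, centred given $x_i$. The same count bounds the conditional central moment of order $2q$ of $D_k^\psi(i)$ by $C_qn^{-2q\gamma/(d+3)}$. A union bound over $i$ finishes the proof. ∎

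### A.3 Rigidity

A *projective field* is a map $v(x)=v_0+Ax+(\xi^\top x)x$. For such a field, $\nu^\top v$ is affine on every hyperplane with normal $\nu$. Hence $|L_e(v)|\le C\eta\sup_B|v|$ for every witness.

**Lemma 8.** For every $\kappa>0$ there is $\beta>0$ such that the following holds w.h.p. If $\max_i|u_i|\le1$ and $L_e(u)\ge-\beta$ for all witnesses, then some projective field $v$ with $\sup_B|v|\le1$ satisfies $\max_i|u_i-v(x_i)|\le\kappa$.

*Proof.* We first choose a test function $\psi_\star\ge0$, invariant under $a\mapsto-a$, such that

$$\bar D_0^{\psi_\star\omega_0\nu}=0,\qquad\bar D_0^{\psi_\star\omega_0^2\nu\nu^\top}\succeq c\,\mathrm{Id}\quad\text{on }B.\tag{7}$$

Every point of $B$ occurs as $y_0$ in some element of $\mathcal Z$. A nonnegative test function that is positive at this element makes the matrix positive definite near that point, because $\nu$ ranges over an open set. A finite sum of such functions, symmetrized, satisfies (7). The first relation follows from the symmetry.

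Fix a countable family of nonnegative interior test functions that detects nonnegativity of locally integrable functions on $\mathcal Z\cap\{y_0\in\operatorname{int}B\}$. Add $\psi_\star$, and add its products with a sequence of cutoffs in $y_0$ that exhaust $\operatorname{int}B$. Finally, add the products of all these functions with the entries of $\omega_k\nu$ and $\omega_k\omega_l\nu\nu^\top$.

Suppose that the lemma fails. Lemma 7 holds w.h.p. for any finite subfamily. A diagonal choice therefore gives a deterministic sequence of samples and counterexamples $u$, with $n\to\infty$ and $\beta\to0$, along which the conclusions of Lemma 7 hold for the whole family. We may also require the empirical measure of $(x_i)_{i\in I}$ to converge to the uniform law $\mu$. Along a subsequence,

$$\frac1{n_0}\sum_{i\in I}u_i\delta_{x_i}\to\bar u\,\mu\quad\text{weakly},\qquad|\bar u|\le1.$$

**Step 1: the weak limit is projective.** For interior $\psi\ge0$, Lemma 7(a) and Fubini's theorem give

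$$\frac1{n_0\Delta}\sum_e\psi(e)L_e(u)\to C\int\psi\sum_k\omega_k\nu^\top\bar u(y_k)\,dy_0\cdots dy_d\,dt\,d\nu.\tag{8}$$

The limit is nonnegative. Hence $\sum_k\omega_k\nu^\top\bar u(y_k)\ge0$ almost everywhere. This expression changes sign under $a\mapsto-a$, so it vanishes almost everywhere. The numbers $-\omega_k/\omega_0$ are the barycentric coordinates of $y_0$ with respect to $y_1,\dots,y_d$. Thus $\nu^\top\bar u$ is affine on $H_a\cap B$ for almost every $a$ with $|t|<1/2$.

On the open ball of radius $1/2$, it follows that $\nu^\top\partial_h^2\bar u=0$ in distributions whenever $h\perp\nu$. Let $v$ be a mollification of $\bar u$ on a smaller ball. The quadratic map $h\mapsto\partial_h^2v$ is parallel to $h$, so it equals a linear form times $h$. That is, for smooth functions $\xi_k$,

$$\partial_k\partial_lv_s=\xi_k\delta_{ls}+\xi_l\delta_{ks}.$$

For $r\ne k$, the identity $\partial_r\partial_k\partial_lv_k=\partial_k\partial_r\partial_lv_k$ reads

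$$\partial_r\xi_k\,\delta_{lk}+\partial_r\xi_l=\partial_k\xi_r\,\delta_{lk}.$$

Taking $l=r$ gives $\partial_r\xi_r=0$. Taking $l=k$ gives $2\partial_r\xi_k=\partial_k\xi_r$, and exchanging $r$ and $k$ shows that both derivatives vanish. Hence $\xi$ is constant and the mollification is projective.

Projective fields form a finite-dimensional space. So $\bar u$ equals a projective field, again denoted $v$, on the ball of radius $1/2$. For almost every $a$ with $|t|<1/2$, the affine function $\nu^\top(\bar u-v)$ then vanishes on all of $H_a\cap B$. By Fubini's theorem, $\bar u=v$ almost everywhere on $B$.

Put $w_i=u_i-v(x_i)$. Then $|w_i|\le2$, the weak limit of $w$ is zero, and $L_e(w)\ge-\beta'$ for all witnesses, where $\beta'\to0$.

**Step 2: convergence in mean square.** Let $\psi\ge0$ be interior. By (8) applied to $w$, the normalized sum of $\psi(e)L_e(w)$ tends to zero. The normalized sum of $\psi(e)$ is bounded, and $-\beta'\le L_e(w)\le2$. Therefore

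$$\frac1{n_0\Delta}\sum_e\psi(e)L_e(w)^2\to0.$$

Expand the square. By Lemma 7(b), each cross term equals

$$n_0^{-2}\sum_{i,i'\in I}w_i^\top K(x_i,x_{i'})w_{i'}+o(1)$$

for a continuous matrix-valued kernel $K$. This tends to zero, because $K$ is a uniform limit of sums of product kernels and $w$ tends weakly to zero.

The diagonal terms are nonnegative, so each of them tends to zero too. Take the term with $k=0$, and let $\psi$ be $\psi_\star$ times a cutoff. By Lemma 7(a) and (7), the mean square of $w$ tends to zero on every compact subset of $\operatorname{int}B$. Since $w$ is bounded,

$$n_0^{-1}\textstyle\sum_{i\in I}|w_i|^2\to0.\tag{9}$$

**Step 3: uniform convergence.** For $|s|\le1$, the negative part of $s$ satisfies $s_-\ge(s^2-s)/2$. Lemma 7(a) and (7) therefore give, for every $i\le n$,

$$\Delta^{-1}\sum_{e:\,i_0=i}\psi_\star(e)\,(\omega_0\nu^\top w_i)_-\ge c|w_i|.$$

On the other hand, $L_e(w)\ge-\beta'$ implies $(\omega_0\nu^\top w_{i_0})_-\le\beta'+\sum_{k\ge1}|w_{i_k}|$. With $M=\sum_{k\ge1}M_{0k}^{\psi_\star}$, we obtain

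$$|w_i|\le C\beta'+C\sum_{i'\in I}M(i,i')|w_{i'}|,\qquad i\le n.\tag{10}$$

The matrix $M$ is nonnegative and has bounded row sums. On $I\times I$ it equals $N+E$, where $N$ has entries of size $O(1/n)$ and $\|E\|\le dn^{-\gamma'}$. Fix an integer $q>1/(2\gamma')$. The identity

$$M^q=E^q+\sum_{s=0}^{q-1}M^sNE^{q-1-s}$$

shows that $\|M^qr\|_\infty\le Cn^{-1/2}\|r\|_2$ for every vector $r$.

Iterating (10) $q$ times and using (9) now gives $\max_{i\in I}|w_i|\to0$. One more use of (10) extends this to all $i\le n$. This contradicts the choice of $u$. ∎

**Lemma 9.** For every $\kappa>0$ there is $\beta>0$ such that the following holds w.h.p. Let $\eta/\beta\le\varepsilon\le\beta$ and $\max_i|z_i-x_i|\le\varepsilon$. Suppose that every act $j$ occurring in a witness has an affine function $b_j$ with

$$|b_j-a_j|\le\beta,\qquad Y_{ij}b_j(z_i)\ge-\beta\varepsilon\quad\text{for all }i.$$

Then there is $G$ with $\|G-\mathrm{Id}\|\le C\varepsilon$ and $\max_i|z_i-T_Gx_i|\le\kappa\varepsilon$. Here $C$ depends only on $d$.

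*Proof.* Put $u=(z-x)/\varepsilon$, and let $\nu'$ be the normal of $b_j$. For a witness $e$,

$$-\beta\varepsilon\le\sum_k\omega_kb_j(z_{i_k})=\nu'^\top\sum_k\omega_k(x_{i_k}+\varepsilon u_{i_k})\le2\eta+\varepsilon L_e(u)+\beta\varepsilon.$$

Thus $L_e(u)\ge-4\beta$. For small $\beta$, Lemma 8 gives a field $v$ with $\sup_B|v|\le1$ and $|u_i-v(x_i)|\le\kappa/2$. The projective map

$$x\mapsto\frac{x+\varepsilon v_0+\varepsilon Ax}{1-\varepsilon\xi^\top x}=x+\varepsilon v(x)+O(\varepsilon^2)$$

has the required properties. ∎

**Proof of Theorem 1.** W.h.p. the points and the acts are $o(1)$-dense. By Lemma 6, any realization can be transformed so that $\varepsilon:=\max_i|z_i-x_i|=o(1)$ and $|b_j-a_j|=o(1)$ for all acts with $|t_j|\le1/2$. These bounds are uniform over realizations, since Lemma 6 applies to every sequence.

While $\varepsilon\ge\eta/\beta$, apply Lemma 9 with $\kappa=1/4$, and replace $(z_i,b_j)$ by $(T_G^{-1}z_i,G^\top b_j)$. All signs are preserved, and the error bound falls to $\varepsilon/2$. The functions $b_j$ move by $O(\varepsilon)$ in each step, hence by $o(1)$ in total. The hypotheses therefore remain valid. We end with $\ell(z,x)\le\eta/\beta\le n^{2\gamma}\rho$, and $\gamma$ is arbitrarily small. ∎

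### A.4 The algorithm

**Proof of Theorem 3.** The search examines $m^{O(m)}=n^{o(1)}$ configurations. It is followed by $O(\log n)$ linear programs of polynomial bit size.

**Initialization.** Round the first $m$ true points and acts to the nets. With probability $1-O(1/m)$, this changes no sign. For small $c_\star$, both the true and the rounded configuration meet the other requirements of Step 2 w.h.p. Thus the search succeeds.

Lemma 6 aligns the chosen configuration with the true one by a matrix $G$. Some index set is a $c_\star$-frame in both configurations. By (F1), we may scale $H=G^{-1}$ so that $\|H\|,\|H^{-1}\|\le C$. The first coordinate of $H\hat x$ is bounded below at the $m$ sample points, hence on a fixed neighbourhood of $B$. So $T_H$ is bi-Lipschitz there, with constants depending only on $d$ and $\Lambda$. The same holds for all matrices near $H$. Let $a_j^H$ be the positive multiple of $H^{-\top}a_j$ with unit normal.

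By uniform convergence over half-spaces, w.h.p. $J$ contains all acts with $|t_j|\le1/2$, provided $c_\star$ is small. Also, all acts in $J$ have $|t_j|\le\theta$ for some fixed $\theta<1$.

Up to a uniform $o(1)$, the normalized Hamming distance between two rows is comparable to the distance between the two ideal points. For two columns, it is comparable to the volume of the part of $B$ on which the acts disagree. If one of the acts has $|t|\le\theta$, this volume tends to zero only when their distance does. Steps 3 and 4 therefore give

$$\max_i|z_i-T_Hx_i|=o(1),\qquad\max_{j\in J}|\tilde b_j-a_j^H|=o(1).$$

**Iteration.** We show by induction that in each round there is a matrix $H$, within $C\varepsilon_0$ of the initial one, such that

$$\max_i|z_i-T_Hx_i|\le\varepsilon.\tag{11}$$

If $\varepsilon_0$ is small relative to $\tau$, then $u_i=T_Hx_i-z_i$ and $b_j=a_j^H$ satisfy (3). So the program is feasible.

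Any solution satisfies $Y_{ij}b_j(z_i+u_i)\ge-2d\tau\varepsilon$. Transform it by $H^{-1}$ and rescale the functions. For some $C_1=C_1(d,\Lambda)$, the resulting points lie within $C_1\varepsilon$ of the $x_i$, and the functions lie within $C_1\tau$ of the $a_j$. The sign constraints are violated by at most $C_1^2\tau\varepsilon$.

Fix a small $\kappa=\kappa(d,\Lambda)$ and take $\beta$ from Lemma 9. Set $\tau=\beta/C_1$, and choose $\varepsilon_0$ last. For large $n$, Lemma 9 applies with $C_1\varepsilon$ in place of $\varepsilon$. It gives a matrix $G$ with $\|G-\mathrm{Id}\|\le C\varepsilon$ and

$$|z_i+u_i-T_{HG}x_i|\le\varepsilon/4.$$

Rounding adds at most $\varepsilon/4$. Hence (11) holds in the next round with $HG$ in place of $H$. The changes of $H$ sum to at most $C\varepsilon_0$.

At termination $\varepsilon<n^{2\gamma}\rho$, so $\ell(z,x)\le Cn^{2\gamma}\rho$. ∎

### A.5 The lower bound and the selection of acts

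**Lemma 10.** Let $(a,y_0,\dots,y_d)\in\mathcal A\times B^{d+1}$ have a bounded joint density, and let $\varepsilon\le1/2$. The probability that some $\omega\in\mathbb R^{d+1}$ satisfies

$$\textstyle\sum\omega_k=0,\quad\|\omega\|_\infty=1,\quad|\sum\omega_ky_k|\le\varepsilon,\quad\max_k|\omega_ka(y_k)|\le\varepsilon$$

is at most $C\varepsilon^{d+1}\log^{d-1}(1/\varepsilon)$.

*Proof.* We may take the variables independent and uniform. After a permutation and a change of sign, $\omega_0=1$ and $\omega_1\le-1/d$. For $k\ge2$, round $\omega_k$ towards zero to $m_k\varepsilon$ with $m_k\in\mathbb Z$. Adjust $\omega_1$ to keep the sum zero.

Then $|a(y_1)|\le d\varepsilon$ and $|m_ka(y_k)|\le1$ for $k\ge2$. Moreover, $y_0$ lies within $C\varepsilon$ of a point determined by the $m_k$ and the other $y_k$. For fixed $(m_k)$, this has probability at most $C\varepsilon^{d+1}\prod_{k\ge2}(1+|m_k|)^{-1}$. Sum over $|m_k|\le1/\varepsilon$. ∎

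**Proof of Theorem 2.** Let $f\equiv1$ and $\varepsilon=\rho/\log n$. Let $U$ consist of the points $y$ with $|y|^d\le3/4$ whose first coordinate lies in $\bigcup_{k\in\mathbb Z}[2k\varepsilon,(2k+1)\varepsilon)$. Then $\mathbb P(x_1\in U)\to3/8$.

For $x_1\in U$, let $x^*$ be the configuration obtained by adding $\varepsilon$ to the first coordinate of $x_1$. We set $g\equiv1$ for all configurations not of the form $x^*$. We now construct $g(\cdot\mid x^*)$.

**Flexible patterns.** Fix $R\ge5$ with $(1-1/R)^{d+1}\ge1/\Lambda$. For a nonconstant pattern $\sigma$ of votes of the deputies $2,\dots,n$, let

$$P_\sigma=\{a:\ |\nu|\le1,\ \sigma_ia(x_i)\ge0\text{ for all }i\ge2\}.$$

This set is convex, and its members satisfy $|t|\le|\nu|$. Let $\pi(\sigma,s)$ and $\pi^*(\sigma,s)$ be the probabilities that a uniform act produces $\sigma$ together with the vote $s$ of the first deputy, under $x$ and $x^*$ respectively. In polar coordinates, they are a fixed multiple of the volumes of $P_\sigma\cap\{s\,a(x_1)>0\}$ and $P_\sigma\cap\{s\,a(x_1^*)>0\}$.

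Call $\sigma$ *flexible* if, for both signs $s$, some $b\in P_\sigma$ has $s\,b(x_1)\ge R\varepsilon$ and $s\,b(x_1^*)\ge R\varepsilon$. The map $a\mapsto(1-1/R)a+b/R$ then sends each of the two sets above into the other. Hence

$$1/\Lambda\le\pi(\sigma,s)/\pi^*(\sigma,s)\le\Lambda,$$

with $0/0$ read as one.

Let $g(\cdot\mid x^*)$ equal this ratio on the acts that produce $(\sigma,s)$ under $x^*$ with $\sigma$ flexible. Let it equal one elsewhere. It is a probability density, because $\pi$ and $\pi^*$ give the same total mass to each $\sigma$.

Call an act *bad* if it separates $x_1$ from $x_1^*$ and its pattern $\sigma$ is not flexible. The total variation distance between the laws of one column under $x$ and $x^*$ is at most the uniform measure of the bad acts.

**Bad acts are rare.** Outside an event of probability $o(1)$, both $x_1$ and $x_1^*$ lie inside the convex hull of the other points. A bad act $a$ then has a nonconstant pattern $\sigma$, and $|a(x_1)|\le\varepsilon$. Consider the functions

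$$b_w(y)=a(y)+2sR\varepsilon+w^\top(y-x_1),\qquad w\perp\nu,\quad|w|\le1.$$

If, for both signs $s$, some $w$ gave $\sigma_ib_w(x_i)\ge0$ for all $i\ge2$, then the functions $b_w/\sqrt2$ would make $\sigma$ flexible. So these inequalities are infeasible for one sign. By Helly's theorem in $\nu^\perp$, some $d$ of them are already infeasible.

Let $\Pi$ be the orthogonal projection on $\nu^\perp$. The minimax theorem gives weights $\lambda_i\ge0$ on these $d$ indices such that

$$\sum\lambda_i|a(x_i)|+2sR\varepsilon\sum\lambda_i\sigma_i+\Big|\Pi\sum\lambda_i\sigma_i(x_i-x_1)\Big|<0.$$

In particular, $\sum\lambda_i\sigma_i\ne0$. With $\omega_i=\lambda_i\sigma_i/\sum_k\lambda_k\sigma_k$, it follows that

$$\sum\omega_i=1,\qquad\sum|\omega_ia(x_i)|\le2R\varepsilon,\qquad\Big|\sum\omega_ix_i-x_1\Big|\le(2R+1)\varepsilon.$$

We obtain three bounds.

- The bad acts have measure at most $C\varepsilon$, since $|a(x_1)|\le\varepsilon$.
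- Their expected measure is at most $Cn^d\varepsilon^{d+1}\log^{d-1}n$, by Lemma 10 applied to $(-1,\omega)$ after normalization.
- They exist only if $x_1$ is within $C\varepsilon$ of a hyperplane spanned by other points, which has probability at most $Cn^d\varepsilon$.

The total variation distance between the laws of $Y$ under $x$ and $x^*$, integrated over $\{x_1\in U\}$, is therefore at most

$$o(1)+C\min\{p\varepsilon,\ pn^d\varepsilon^{d+1}\log^{d-1}n,\ n^d\varepsilon\}.$$

This is $o(1)$, whichever term of (2) is the largest.

**Conclusion.** The configurations $x$ and $x^*$ share a $c$-frame w.h.p., while their first points are $\varepsilon$ apart. By (F2), for a small constant $c'$, no $z$ has loss below $c'\varepsilon$ with respect to both. The map $x\mapsto x^*$ preserves measure, and its range is disjoint from its domain. Hence every estimator has loss at least $c'\varepsilon$ with probability at least $3/8-o(1)$. ∎

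**Proof of Theorem 4.** (a) The map $T_H$ in (11) is bi-Lipschitz and preserves convex hulls in $B$. An act occurring in a witness has $\operatorname{gap}_j(x)\le2\eta$. Hence

$$\operatorname{gap}_j(z)\le C\eta+2n^{2\gamma}\rho\le3n^{2\gamma}\rho,$$

and the act belongs to $S$. The first $n$ acts are $o(1)$-dense w.h.p. The proof of Theorem 1 uses nothing else about the columns, so it applies to every realization of those in $S$.

Conversely, an act selected by the gap rule has $\operatorname{gap}_j(x)\le\varepsilon:=Cn^{2\gamma}\rho$. The difference of the two nearest points of the hulls has the form $\sum\omega_ix_i$. The coefficients of the supporters are nonnegative and sum to $1$, and those of the opponents are nonpositive and sum to $-1$. Only points on the two parallel supporting hyperplanes occur.

On these points, the two sums and the $d-1$ tangential coordinates impose $d+1$ linear equations. We may therefore choose $\omega$ with at most $d+1$ nonzero entries. Then $\|\omega\|_\infty\ge1/d$ and

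$$\textstyle\sum|\omega_ia_j(x_i)|=\nu_j^\top\sum\omega_ix_i\le\varepsilon.$$

By Lemma 10, the expected number of acts with $\operatorname{gap}_j(x)\le\varepsilon$ is at most

$$Cp\,(n\varepsilon)^{d+1}\log^{d-1}n\le Cn^{1+2(d+1)\gamma}\log^{d-1}n,$$

because the middle term of (2) dominates for $n\le p\le n^{d^2}$. Markov's inequality gives the bound on $|S|$.

(b) By the relative Vapnik–Chervonenkis inequality, w.h.p. every slab of half-width $r$ contains at most $C(nr+\log n)$ points, simultaneously for all $r$. Fix a large constant $C_2$. If $c$ is small, the slabs of half-width $C_2\varepsilon$ around the given acts contain fewer than $n/2$ points in total.

Fix a $c'$-frame among the points, and choose a point outside this frame and outside all the slabs. Moving it by $C_2\varepsilon$ changes none of the given votes. By (F2), the resulting realization has loss greater than $\varepsilon$. ∎
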